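# Tight Bounds on the Regularization Path of Spectral Size Regularized Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Size regularized cut (SRcut) has a parameter $\alpha$, and its exact minimizer never becomes less balanced as $\alpha$ grows. In practice the minimizer is replaced by the best split of a leading eigenvector. We determine how much of the guarantee survives. On weighted graphs with at most $N$ vertices, the size ratio of the spectral partition falls $\Theta(N^3)$ times in the worst case, and the partition changes $\Theta(N^3\mathfrak a(N))$ times, where $\mathfrak a$ is the inverse Ackermann function. The upper bounds hold for all vertex weights, provided ties are broken consistently. The lower bounds hold for unit vertex weights and for degree weights, on complete graphs with finely tuned edge weights. With unit vertex weights, the size ratio can also be prescribed to within $\varepsilon$ at any $K$ values of $\alpha$, using $O(K/\varepsilon)$ vertices.

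## 1 Introduction

Spectral clustering methods relax a graph partitioning problem to an eigenvalue problem and then round an eigenvector. The size regularized cut of Chen, Zhang and Ji [5] adds a parameter $\alpha$ through which a user can ask for a more or less balanced result. Those authors proved that the size ratio of the optimal partition is nondecreasing in $\alpha$. Since the optimum is NP-hard to find, their algorithm splits the largest eigenvector of $\mathbf W-\alpha\boldsymbol\beta\boldsymbol\beta^T$ at the best threshold, and tunes $\alpha$ by bracketing and bisection. Here $\mathbf W$ is the affinity matrix and $\boldsymbol\beta$ contains the vertex weights. When $\boldsymbol\beta$ is the degree vector, this matrix is the modularity matrix [13] with a resolution parameter [14].

The tuning procedure is therefore applied to the spectral partition, while the theorem that motivates it concerns the optimal one. Section 5 of [5] points out this gap and reports that the spectral size ratio generally increases in experiments. It is natural to ask whether monotonicity holds approximately, or at widely spaced values of $\alpha$, or with few exceptions.

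The dependence of a solution on a parameter has been studied in several settings. Gan et al. [6] bounded the number of exact optima of a related clustering objective on unweighted graphs by the number of edges. Gärtner et al. [7] and Mairal and Yu [12] constructed exponentially long regularization paths for the SVM and the Lasso. Balcan et al. [1] counted parameter intervals of clustering and rounding algorithms to obtain learning guarantees. Guattery and Miller [9] and Gunluk and Oliveira [10] showed that thresholding eigenvectors of a fixed matrix can give poor cuts. Closest in spirit to our constructions, Bressan and Peserico [4] showed that the top $k$ vertices under PageRank can take all $k!$ orders as the damping factor varies. For SRcut one must control both the order of the vertices and the cut values, and the same edge weights determine both. We know of no earlier bounds for the path of the spectral SRcut algorithm.

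In this paper, we give matching upper and lower bounds for this path on weighted graphs. The size ratio falls at most $N^3/2$ times. For unit weights and for degree weights, it can fall from above $1-\varepsilon$ to below $\varepsilon$ as many as $\lfloor\varepsilon N/80\rfloor^3$ times. For unit weights we also show that its values at finitely many given parameters are essentially unrestricted. Finally, we prove that the worst-case number of pieces of the path is $\Theta(N^3\mathfrak a(N))$ for both weightings. The inverse Ackermann factor comes from lower envelopes of line segments [11, 15]. Our main construction makes a graph with $O(n)$ vertices trace the envelope of $n$ segments $n^2$ times over.

## 2 The spectral path of SRcut

Let $\mathbf W$ be the symmetric nonnegative affinity matrix of a graph with vertex set $\mathcal V$, where $|\mathcal V|=N\ge2$. Let $\boldsymbol\beta\neq\mathbf 0$ be nonnegative, and put $|S|_{\boldsymbol\beta}=\sum_{i\in S}\beta_i$. We write $\mathbf e$ and $\mathbf J$ for the all-ones vector and matrix, $\mathbf d=\mathbf W\mathbf e$ for the degree vector, and $[n]=\{1,\dots,n\}$. For any real symmetric matrix $\mathbf B$, let
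$$\mathrm{cut}_{\mathbf B}(S)=\sum_{i\in S,\ j\notin S}\mathbf B_{ij}.$$
The SRcut cost of the unordered partition $\{S,\bar S\}$ is
$$\mathrm{cut}_{\mathbf W}(S)-\alpha|S|_{\boldsymbol\beta}|\bar S|_{\boldsymbol\beta}=\mathrm{cut}_{\mathbf W-\alpha\boldsymbol\beta\boldsymbol\beta^T}(S).$$
Its *size ratio* is the smaller of $|S|_{\boldsymbol\beta}$ and $|\bar S|_{\boldsymbol\beta}$ divided by the larger.

Given $\alpha>0$, the algorithm of [5] computes a *largest eigenvector* $\mathbf y$ of $\mathbf W-\alpha\boldsymbol\beta\boldsymbol\beta^T$, that is, an eigenvector for the largest eigenvalue. The *candidates* are the partitions given by the sets $\{i:y_i\ge y_j\}$, $j\in\mathcal V$. They do not depend on the sign of $\mathbf y$. The output is a candidate of least cost, and we denote its size ratio by $r(\alpha)$.

We assume that ties are broken consistently: $\mathbf y$ depends only on the top eigenspace, and equal costs are resolved by a fixed ordering of the partitions. Only the upper bounds use this assumption.

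**Definition 2.1 (Pieces and Descents)** *A piece is a maximal interval of values of $\alpha$, possibly a single point, on which the output is constant. A descent is an interval $[\alpha,\alpha']$ with $r(\alpha)>r(\alpha')$. The number of descents is the largest size of a family of pairwise disjoint descents.*

For comparison, exact minimization has no descents [5]. When $\boldsymbol\beta=\mathbf e$, it has at most $\lfloor N/2\rfloor+1$ pieces, because each partition wins on an interval and only one partition with given cluster sizes can ever win.

Our examples will determine the output in a stable way. Call $S$ an *upper set* of $\mathbf y$ if $y_i\ge y_j$ for all $i\in S$ and $j\notin S$. Call it *strict* if all these inequalities are strict.

**Definition 2.2 (Selection)** *A symmetric matrix $\mathbf B$ selects a nonempty proper subset $S$ if its largest eigenvalue is simple and has an eigenvector $\mathbf y$ such that $S$ is a strict upper set of $\mathbf y$, and $S$ is the unique minimizer of $\mathrm{cut}_{\mathbf B}$ among all upper sets of $\mathbf y$.*

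If $\mathbf W-\alpha\boldsymbol\beta\boldsymbol\beta^T$ selects $S$, the output is $\{S,\bar S\}$. Selection is unaffected by adding a multiple of $\mathbf I$. It also survives small perturbations of $\mathbf B$: strict inequalities between coordinates of $\mathbf y$ persist, so $S$ remains strict and no new upper set appears.

## 3 Piecewise monotonicity

The argument of [5] applies as long as the candidates stay fixed. The next theorem bounds how often they change.

**Theorem 3.1 (Upper Bounds)** *For every $\mathbf W$ and $\boldsymbol\beta$, with ties broken consistently, there are at most $N^3/2$ descents and $O(N^3\mathfrak a(N))$ pieces.*

We use the theorem of Hart and Sharir [11]: a sequence over $n$ symbols with no two equal neighbors and no subsequence $a,b,a,b,a$ with $a\ne b$ has length $O(n\,\mathfrak a(n))$. Recall that $\mathfrak a$ is nondecreasing and unbounded, and that $\mathfrak a(2^n)\le\mathfrak a(n)+O(1)$.

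**Proof:** We start from the secular equation for a rank-one update [8]. Write $\boldsymbol\beta=\sum_{l=1}^k b_l\mathbf u_l$, where $b_l\neq0$ and the $\mathbf u_l$ are unit eigenvectors of $\mathbf W$ with eigenvalues $\mu_1>\dots>\mu_k$. Put $\mu_2=-\infty$ if $k=1$. The span $\mathcal K$ of the $\mathbf u_l$ and its orthogonal complement are invariant under $\mathbf W-\alpha\boldsymbol\beta\boldsymbol\beta^T$. The equation
$$\sum_l\frac{b_l^2}{\mu_l-\lambda}=\frac1\alpha$$
has a unique solution $\lambda(\alpha)\in(\mu_2,\mu_1)$, which is continuous and strictly decreasing in $\alpha$. It is an eigenvalue with eigenvector
$$\mathbf y=\sum_l\frac{b_l\mathbf u_l}{\mu_l-\lambda(\alpha)}.\tag{1}$$
All other eigenvalues on $\mathcal K$ are at most $\mu_2$. On $\mathcal K^\perp$ the matrix does not depend on $\alpha$. Let $\mu^\perp$ be its largest eigenvalue there, or $-\infty$ if $\mathcal K^\perp=\{\mathbf 0\}$. At most one value $\alpha^*$ satisfies $\lambda(\alpha^*)=\mu^\perp$. Where $\lambda(\alpha)<\mu^\perp$ the top eigenspace is constant, and where $\lambda(\alpha)>\mu^\perp$ it is spanned by (1).

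In (1), each difference $y_i-y_j$ is a rational function of $\lambda$ whose numerator has degree at most $N-1$. A *crossing* consists of a pair $\{i,j\}$ whose difference is not identically zero, together with a value of $\alpha$ at which it vanishes and $\lambda(\alpha)>\mu^\perp$. The number $X$ of crossings is at most $(N-1)\binom N2$. Call $\alpha$ *critical* if it equals $\alpha^*$ or occurs in a crossing. The critical values divide $(0,\infty)$ into open *cells*, on each of which the candidates are fixed.

Take $\alpha<\alpha'$ in one cell, and let $q,q'$ be the values of $|S|_{\boldsymbol\beta}|\bar S|_{\boldsymbol\beta}$ for the two outputs. Adding the two optimality inequalities gives $(\alpha'-\alpha)(q'-q)\ge0$, so $r(\alpha')\ge r(\alpha)$. Every descent therefore contains a critical value, and there are at most $X+1\le N^3/2$ descents.

Next, define a *run* to be a partition together with a maximal sequence of consecutive cells in which it is a candidate. At most $N$ runs begin in the first cell, and at most $N$ begin at $\alpha^*$. Consider any other critical value, and identify coordinates of (1) that are identically equal. The orders of the coordinates just before and just after this value differ by a sequence of adjacent transpositions, at most one for each crossing there. Each transposition changes one candidate. Hence there are at most $X+2N$ runs.

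Label each noncritical $\alpha$ by the run of its output, and list the labels in order without immediate repetitions. Suppose $a,b,a,b,a$ occurs. At the middle three occurrences both partitions are candidates, and the preference between them changes twice. This is impossible, because their costs are affine in $\alpha$ and ties follow a fixed order. By [11], the list has length $O(N^3\mathfrak a(N))$. Each critical value adds at most two pieces. $\square$

The rest of the paper shows that both bounds have the right order.

## 4 Controlling the largest eigenvector

We first show that it suffices to construct examples of the form $\mathbf M-t\mathbf J$, where $\mathbf M$ is any real symmetric matrix.

**Lemma 4.1 (From Matrices to Graphs)** *Let $\mathbf M$ be symmetric of order $m\ge2$. Suppose that $\mathbf M-t\mathbf J$ selects $S_t$ for each $t$ in a finite set $\mathcal T\subset(0,\infty)$. Fix either $\boldsymbol\beta=\mathbf e$ or $\boldsymbol\beta=\mathbf d$. Then there are a loopless weighted graph on $[m]\times\{0,1\}$ and a positive increasing function $\alpha(t)$ such that, for $t\in\mathcal T$, the matrix $\mathbf W-\alpha(t)\boldsymbol\beta\boldsymbol\beta^T$ selects $S_t\times\{0,1\}$ and has a positive largest eigenvalue. Moreover:*

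*(a) The graph can be taken complete, with all edge weights within a factor of five of one another and all ratios of degrees arbitrarily close to $1$.*

*(b) If $\boldsymbol\beta=\mathbf e$ and $\mathbf M$ is nonnegative off the diagonal, one can instead take $\alpha(t)=t$. In this case every exact minimizer of SRcut at $t\in\mathcal T$ is $S\times\{0,1\}$ for a minimizer $S$ of $\mathrm{cut}_{\mathbf M-t\mathbf J}$.*

**Proof:** Let $\mathbf Q$ be a nonnegative symmetric matrix of order $m$. Join the two copies of $i$ with weight $2\mathbf Q_{ii}$, and join each copy of $i$ to each copy of $j\ne i$ with weight $\mathbf Q_{ij}$. Both copies of $i$ have vertex weight $b_i$, where $\mathbf b=\mathbf e$ for unit weights and $\mathbf b=2\mathbf Q\mathbf e$ for degree weights. We choose $\mathbf Q$ and $\alpha(t)$ so that, as $c\to\infty$,
$$\mathbf B:=\mathbf Q-\alpha(t)\mathbf b\mathbf b^T=c\mathbf I+\mathbf M-t\mathbf J+O(1/c).\tag{2}$$

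For (b), take $\mathbf Q=c\mathbf I+\mathbf M$ and $\alpha(t)=t$. For (a) with unit weights, take $\mathbf Q=c(\mathbf I+\mathbf J)+\mathbf M$ and $\alpha(t)=c+t$. For (a) with degree weights, take
$$\mathbf Q=c(\mathbf I+\mathbf J)+\mathbf E,\qquad\alpha(t)=\frac{c+t}{4c^2(m+1)^2},\qquad\text{where}\quad\mathbf E-\frac{\mathbf E\mathbf J+\mathbf J\mathbf E}{m+1}=\mathbf M.$$
A symmetric solution $\mathbf E$ exists because the map $\mathbf E\mapsto\mathbf E\mathbf J+\mathbf J\mathbf E$ has eigenvalues $0,m,2m$, none of which is $m+1$. Here $\mathbf b=2c(m+1)\mathbf e+2\mathbf E\mathbf e$, so
$$\alpha(t)\mathbf b\mathbf b^T=(c+t)\mathbf J+\frac{\mathbf E\mathbf J+\mathbf J\mathbf E}{m+1}+O(1/c),$$
which gives (2). In both cases of (a), every edge weight is $c+O(1)$ or $4c+O(1)$, and every degree is $2c(m+1)+O(1)$.

For large $c$, (2) implies that $\mathbf B$ selects $S_t$. On vectors that agree on the two copies of each index, $\mathbf W-\alpha(t)\boldsymbol\beta\boldsymbol\beta^T$ acts as $2\mathbf B$, with largest eigenvalue $2c+O(1)$. On the orthogonal complement its eigenvalues are $-2\mathbf Q_{ii}<0$. Its largest eigenvector is thus the duplicate of that of $\mathbf B$.

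A set $S\times\{0,1\}$ has cost $4\,\mathrm{cut}_{\mathbf B}(S)=O(1)$. A set that separates two copies of an index has cost at least $2c-O(1)$. All the assertions follow for large $c$, noting that (2) is exact in case (b). $\square$

We now prescribe the order of the eigenvector coordinates independently of the cut values. Fix $D\ge2$, and introduce indices $1,\dots,D$, called *drivers*. For $t>0$, define $\lambda(t)\in(-2,-1)$ and $\mathbf z(t)\in\mathbb R^D$ by
$$z_k(t)=\frac1{-k-\lambda(t)},\qquad\sum_{k=1}^D z_k(t)=\frac1t.$$
As in Section 3, $\lambda(t)$ is the simple largest eigenvalue of $\mathbf H(t)=\mathrm{diag}(-1,\dots,-D)-t\mathbf J$, with eigenvector $\mathbf z(t)$. We have $z_1>0>z_k$ for $k\ge2$, and implicit differentiation gives $\lambda'(t)<0$.

Let $\mathcal P_D$ be the space of functions of $t$ that are polynomials of degree less than $D$ in $\lambda(t)$. It contains the constants. By Lagrange and Hermite interpolation, a member of $\mathcal P_D$ can be given arbitrary values at $D$ points, or arbitrary values and first derivatives at $\lfloor D/2\rfloor$ points.

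Let $U$ be a further finite set of indices, each $u\in U$ having a *position* $f_u\in\mathcal P_D$. Call $T\subseteq U$ a *prefix at time $t$* if $f_u(t)\le f_v(t)$ for all $u\in T$ and $v\in U\setminus T$. Call it strict if all these inequalities are strict.

**Lemma 4.2 (Independent Control of Order and Cost)** *Given the positions, a symmetric matrix $\mathbf A$ on $U$, a finite set $\mathcal T\subset(0,\infty)$ and $\eta>0$, there is a symmetric matrix $\mathbf M$ on $[D]\cup U$ with the following properties.*

*(i) Its block on $U$ is $\mathbf A$, and all its other off-diagonal entries lie in $[0,\eta]$.*

*(ii) For $t\in\mathcal T$, the largest eigenvalue of $\mathbf M-t\mathbf J$ is simple. For a suitable sign of its eigenvector, every upper set is empty, or contains $\{1\}\cup U$, or equals $\{1\}\cup T$ for a prefix $T$ at time $t$. Every strict prefix $T$ gives a strict upper set $\{1\}\cup T$.*

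**Proof:** The product $\Pi(t)=\prod_k(-k-\lambda(t))$ has constant sign. By partial fractions, each $f_u/|\Pi|$ is a linear combination of $z_1,\dots,z_D$. So for small $\sigma>0$ there is a $U\times[D]$ matrix $\mathbf C_0$, with entries in $[-\eta/2,\eta/2]$, such that $(\mathbf C_0\mathbf z)_u=-\sigma f_u/|\Pi|$. Put $\mathbf C=\mathbf C_0+\frac\eta2\mathbf J$ and
$$\mathbf M=\begin{pmatrix}L\mathbf I+\mathrm{diag}(-1,\dots,-D)&\mathbf C^T\\ \mathbf C&\mathbf A\end{pmatrix}.$$
Then (i) holds.

Fix $t\in\mathcal T$ and let $L\to\infty$. Write the largest eigenvalue of $\mathbf M-t\mathbf J$ as $L+\theta$. The variational principle gives $\lambda(t)\le\theta\le O(1)$. Let $(\mathbf x,\mathbf y)$ be any unit eigenvector for it. The two block equations give
$$L\mathbf y=(\mathbf C-t\mathbf J)\mathbf x+O(1/L),\qquad\mathbf H(t)\mathbf x=\theta\mathbf x+O(1/L).$$
It follows that $\mathbf y\to\mathbf 0$, $\theta\to\lambda(t)$ and, after choosing signs, $\mathbf x\to\mathbf z/\|\mathbf z\|$. Two orthogonal unit vectors cannot both behave in this way, so the eigenvalue is simple for large $L$. Furthermore,
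$$L\|\mathbf z\|\,y_u\longrightarrow-\frac{\sigma f_u(t)}{|\Pi(t)|}+\frac{\eta}{2t}-1.$$
Thus, for large $L$, we have $x_1>y_u>x_k$ for all $u\in U$ and $k\ge2$, and $f_u(t)<f_v(t)$ implies $y_u>y_v$. These inequalities give (ii). Since $\mathcal T$ is finite, one $L$ works for all $t\in\mathcal T$. $\square$

With $m=D+|U|$, property (i) implies that every set $S$ satisfies
$$0\le\mathrm{cut}_{\mathbf M-t\mathbf J}(S)-\Big[\mathrm{cut}_{\mathbf A}(S\cap U)-t|S|(m-|S|)\Big]\le\eta m^2.\tag{3}$$
We call the expression in brackets the *ideal cost* of $S$. Any finite collection of strict comparisons between ideal costs holds for the true costs when $\eta$ is small enough.

## 5 Arbitrary size ratios

Our first application shows that no spacing of the parameter values, however wide, restores monotonicity on all graphs.

**Theorem 5.1 (Prescribed Size Ratios)** *Let $\boldsymbol\beta=\mathbf e$. Given $0<\alpha_1<\dots<\alpha_K$, targets $R_1,\dots,R_K\in[0,1]$ and $\varepsilon\in(0,1)$, there is a weighted graph with $O(K/\varepsilon)$ vertices such that $|r(\alpha_k)-R_k|\le\varepsilon$ for every $k$. At each $\alpha_k$, every exact minimizer of SRcut has size ratio $1$.*

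**Proof:** Take $D=2K$. Let $U$ consist of $n$ disjoint pairs, where $n$ is the least even integer with $n\ge2(D+1)/\varepsilon$. Then $m=2n+2K$. Let $\mathbf A$ have weight $w>\alpha_Km^2$ on each pair and be zero elsewhere.

Choose an odd integer $\ell_k\in(D,m/2]$ within $D+1$ of $mR_k/(1+R_k)$. The function $\ell/(m-\ell)$ has derivative at most $4/m$ on $[0,m/2]$, so $\ell_k/(m-\ell_k)$ is within $\varepsilon$ of $R_k$.

By interpolation, choose the positions so that at time $\alpha_k$ each of the first $(\ell_k-1)/2$ pairs has its members at $1$ and $2$, and each remaining pair has its members at $3$ and $4$. Let $T_k$ be the union of the former pairs. It is a strict prefix, and the only other prefixes that split no pair are $\emptyset$ and $U$. Apply Lemma 4.2 with $\mathcal T=\{\alpha_1,\dots,\alpha_K\}$ and $\eta m^2<\alpha_1$.

At time $\alpha_k$, a set that splits a pair has positive cost. The set $\{1\}\cup T_k$ has $\ell_k$ elements and negative cost. Every other upper set that splits no pair has at most $D<\ell_k$ elements on its smaller side, so its ideal cost is larger by at least $\alpha_k$. By (3), $\mathbf M-\alpha_k\mathbf J$ selects $\{1\}\cup T_k$.

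Finally, $n/2$ pairs together with $K$ drivers form a bisection that splits no pair. By (3), it is cheaper than every set that is not a bisection. Lemma 4.1(b) completes the proof. $\square$

Edge weights are not needed for this behavior if we give up the size bound and allow a common rescaling of the parameters.

**Corollary 5.2 (Unweighted Graphs)** *For the same data and $\boldsymbol\beta=\mathbf e$, there are a simple unweighted graph and $\gamma>0$ such that $|r(\gamma\alpha_k)-R_k|\le\varepsilon$ for every $k$.*

**Proof:** Since selection is stable, we may perturb the graph above so that all off-diagonal entries of $\mathbf W$ are positive rationals. Choose a rational $\gamma>0$ with all $\gamma\mathbf W_{ij}<1$. Replace each vertex by a copy of $\mathbb Z_\nu$, where $\nu$ is a large common denominator of these numbers.

For $i<j$, choose a set $E_{ij}\subset\mathbb Z_\nu$ of size $\nu\gamma\mathbf W_{ij}$ whose nontrivial character sums are all $o(\nu)$. A random set of this size works, by Hoeffding's inequality and a union bound. Join $x$ in class $i$ to $x'$ in class $j$ when $x'-x\in E_{ij}$.

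At parameter $\gamma\alpha_k$, the new SRcut matrix acts as $\nu\gamma(\mathbf W-\alpha_k\mathbf J)$ on vectors that are constant on classes. It has norm $o(\nu)$ on their orthogonal complement. The largest eigenvalue of $\mathbf W-\alpha_k\mathbf J$ is positive, so for large $\nu$ the new largest eigenvector repeats each old coordinate $\nu$ times. The candidates correspond to the old ones, and their costs are multiplied by $\gamma\nu^2$. $\square$

## 6 Cubically many descents

For fixed $\varepsilon$, Theorem 5.1 gives only linearly many descents. To obtain more, we make the algorithm repeat one pattern quadratically many times.

**Definition 6.1 (Schedule)** *A schedule of size $n$ consists of nonempty open intervals $I_1,\dots,I_n$ with endpoints in $(0,1)$, test points $0<\xi_1<\dots<\xi_\Lambda<1$ distinct from all endpoints, and winners $j_1,\dots,j_\Lambda\in[n]$ with $\xi_l\in I_{j_l}$. A family of $n$ lines realizes the schedule if, at each $\xi_l$, line $j_l$ lies strictly below every other line $j$ with $\xi_l\in I_j$.*

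Fix integers $1\le p\le n$ and $m\ge4n+5p$. For $\rho\in[p]$ and $j\in[n]$, put
$$h=\frac m2-2p-1,\qquad\psi(i)=4hi-8i^2,\qquad\kappa_{\rho,j}=\psi(j-\rho)+\psi(j).\tag{4}$$

**Lemma 6.2 (Repeating a Schedule)** *Fix a schedule of size $n$. Suppose that for each $\rho\in[p]$ it is realized by lines $\xi\mapsto G_{\rho,j}-\kappa_{\rho,j}\xi$, $j\in[n]$. Then there are a symmetric matrix $\mathbf M$ of order $m$ and $0<\delta<1/(p+1)$ such that, for all $s,\rho\in[p]$ and $l\in[\Lambda]$, at time*
$$t=s+\delta(\rho+\xi_l)\tag{5}$$
*the matrix $\mathbf M-t\mathbf J$ selects a set with $4j_l+2(p-\rho)+1$ elements.*

The times (5) increase in the lexicographic order of $(s,\rho,l)$, so the schedule is repeated $p^2$ times. In the construction, a row of narrow pairs slides past a row of fixed pairs $p$ times. A large reward forces the threshold to split one pair of each kind.

**Proof:** *Positions.* Write $I_j=(\sigma_j,\sigma_j')$. Choose $\omega>0$ smaller than the distance from any test point to $0$, to $1$, or to any endpoint. The set $U$ has the following $4n+3p$ elements, which leaves $D=m-|U|\ge2p$ drivers.

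- Fixed pairs $v_j,v_j'$, for $j\in[n]$, have constant positions $j+\sigma_j$ and $j+\sigma_j'$.
- Moving pairs $u_i,u_i'$, for $1-p\le i\le n-1$, have positions $i+P(t)/\delta-\omega$ and $i+P(t)/\delta+\omega$. Here $P\in\mathcal P_D$ satisfies $P(s)=0$ and $P'(s)=1$ for every $s\in[p]$.
- Counters $o_1,\dots,o_p$ have positions interpolated so that, at time $s\in[p]$, the counter $o_s$ is at $-4n$ and the others are at $4n$.
- Two anchors $a^-$ and $a^+$ have constant positions $-5n$ and $5n$.

At time (5) we have $P(t)/\delta=\rho+\xi_l+O(\delta)$. So all positions converge as $\delta\to0$, and the limiting positions of the paired elements are distinct and lie in $(-4n,4n)$. Fix $\delta<1/(p+1)$ so small that every strict inequality between limiting positions holds at the corresponding time (5).

*Prefixes.* For $T\subseteq U$, let $\chi$ be its indicator function, and set
$$X_i=\chi(u_i)-\chi(u_i'),\qquad Y_j=\chi(v_j)-\chi(v_j'),\qquad Z=\sum_{s'=1}^p s'\chi(o_{s'}).$$
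Let $T$ be a prefix at time (5). Then all $X_i$ and $Y_j$ lie in $\{0,1\}$, at most one $X_i$ is $1$, and at most one $Y_j$ is $1$.

If $X_i=Y_j=1$, the closed intervals spanned by the two pairs must meet. By the choice of $\omega$, they meet exactly when $i=j-\rho$ and $\xi_l\in I_j$. In that case the moving pair lies strictly inside the fixed pair, and exactly one prefix $T_j$ splits both. This prefix is strict. It consists of $2(i+p)-1$ moving elements, $2j-1$ fixed elements, $o_s$ and $a^-$. Hence $Z=s$ on $T_j$, and $S_j=\{1\}\cup T_j$ has size
$$\ell=2(i+j+p)+1=4j+2(p-\rho)+1.$$
Since $(i+j)^2=2i^2+2j^2-\rho^2$, we obtain
$$\ell(m-\ell)=\frac{m^2}4-\big(h-2(i+j)\big)^2=\kappa_{\rho,j}+\Big(\frac{m^2}4-h^2+4\rho^2\Big).\tag{6}$$

*Costs.* Consider the following polynomial of degree two in the values of $\chi$:
$$\Phi=-w\Big(\sum_iX_i+\sum_jY_j\Big)+Z\Big(\sum_i\psi(i)X_i+\sum_j\psi(j)Y_j\Big)+\delta\sum_{\rho'\in[p],\,j\in[n]}\big(\rho'\kappa_{\rho',j}+G_{\rho',j}\big)X_{j-\rho'}Y_j.$$
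We express it as a cut function by the standard correspondence between quadratic functions and cuts (see [3]). Let $\langle x,x'\rangle$ be $1$ if $T$ separates $x$ from $x'$, and $0$ otherwise. If $a^-\in T$ and $a^+\notin T$, then
$$1=\langle a^-,a^+\rangle,\qquad\chi(x)=\langle x,a^+\rangle,\qquad2\chi(x)\chi(x')=\langle x,a^+\rangle+\langle x',a^+\rangle-\langle x,x'\rangle.$$
There is therefore a real symmetric $\mathbf A$ with $\mathrm{cut}_{\mathbf A}(T)=\Phi(T)$ for all such $T$. These include every prefix at a time (5) other than $\emptyset$ and $U$, on which $\mathrm{cut}_{\mathbf A}$ vanishes.

Let $w\to\infty$ with everything else fixed. The sets $S_j$ with $\xi_l\in I_j$ have ideal cost $-2w+O(1)$. Every other set listed in Lemma 4.2(ii) has ideal cost at least $-w-O(1)$. Fix $w$ so large that the former are cheaper at all times (5).

We have $\Phi(T_j)=-2w+(s+\delta\rho)\kappa_{\rho,j}+\delta G_{\rho,j}$. By (5) and (6), the ideal cost of $S_j$ is
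$$\delta\big(G_{\rho,j}-\kappa_{\rho,j}\xi_l\big)-2w-t\Big(\frac{m^2}4-h^2+4\rho^2\Big).$$
Only the first term depends on $j$, and by hypothesis it is uniquely minimized at $j=j_l$. Lemma 4.2, applied to the times (5) with $\eta$ sufficiently small, gives the required matrix. $\square$

**Theorem 6.3 (Cubically Many Large Descents)** *Let $\boldsymbol\beta=\mathbf e$ or $\boldsymbol\beta=\mathbf d$, let $0<\varepsilon\le1/4$, and let $N\ge80/\varepsilon$. There is a complete weighted graph on at most $N$ vertices, with edge weights within a factor of five of one another, that has $\lfloor\varepsilon N/80\rfloor^3$ disjoint descents $[\alpha,\alpha']$ satisfying $r(\alpha)>1-\varepsilon$ and $r(\alpha')<\varepsilon$.*

**Proof:** Let $p=\lfloor\varepsilon N/80\rfloor$, $n=\lceil4p/\varepsilon\rceil$ and $m=8n$. Then $n\ge16p$ and $2m\le N$. Take a schedule with pairwise disjoint intervals whose winners, in order, are
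$$n-p,\ 1,\ n-p-1,\ 2,\ \dots,\ n-2p+1,\ p.$$
Any lines realize it, so Lemma 6.2 applies.

A winner $j\le p$ gives a set of size less than $6p$, whose size ratio is less than $6p/(8n-6p)<\varepsilon$. Any other winner gives a set of size between $4n-8p$ and $4n$, whose size ratio is at least $(n-2p)/(n+2p)>1-\varepsilon$. Each of the $p^2$ repetitions thus contains $p$ disjoint descents.

Now apply Lemma 4.1(a). The strict inequalities also hold for degree weights, since all ratios of degrees can be made arbitrarily close to $1$. $\square$

## 7 Path complexity

It remains to show that the inverse Ackermann factor in Theorem 3.1 is necessary. We use two published results.

- Wiernik and Sharir [15] constructed, for every $k$, a set of $k$ nonoverlapping line segments in the plane whose lower envelope has $\Omega(k\,\mathfrak a(k))$ pieces.
- Suppose a system of $s$ weak polynomial inequalities in $\nu$ real variables, of degree at most two and with integer coefficients of absolute value at most two, has a solution. Then it has one of norm at most $(2s)^{2^{O(\nu)}}$. This is a special case of the bounds of Basu and Roy [2].

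Lemma 6.2 lets us choose the intervals and intercepts, but its slopes are dictated by (4). We therefore make the slopes of the Wiernik–Sharir configuration integers, and then find many approximate affine copies of them among the available slopes.

**Lemma 7.1 (Integer Slopes)** *For every large $k$ there is a schedule of size $k$ with $\Lambda=\Omega(k\,\mathfrak a(k))$ test points and distinct consecutive winners, realized by lines $g_v-\tau_v\xi$, $v\in[k]$, with the following properties. Each winner beats its competitors by at least $1$, and the $\tau_v$ are distinct integers in $[0,B)$ for an integer $B\le2^{2^{O(k^2)}}$.*

**Proof:** Rescale the configuration of [15] to lie over $(0,1)$, and take a generic test point in each piece of its envelope. This gives a realized schedule with distinct consecutive winners, where $\Lambda=\Omega(k\,\mathfrak a(k))$ and $\Lambda=O(k^2)$.

Perturb the slopes to make them distinct, relabel the lines, add a common linear function, and scale vertically. We may then assume that $\tau_1\ge0$, that $\tau_{v+1}\ge\tau_v+1$, and that every winner beats its competitors by at least $2$.

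Keep the winner and the competitors at each test point fixed, and regard these conditions as inequalities in the unknowns $g_v,\tau_v,\xi_l$. Add an unknown $\zeta\ge0$ and the inequalities $\zeta(\xi_{l+1}-\xi_l)\ge1$ for $0\le l\le\Lambda$, where $\xi_0=0$ and $\xi_{\Lambda+1}=1$. This system is solvable and has $O(k^2)$ unknowns and $O(k^3)$ inequalities. By [2], it has a solution of norm at most $2^{2^{O(k^2)}}$.

The test points of this solution are in the original order, so we can choose intervals containing the same test points as before. Round each $\tau_v$ down. The slopes remain distinct, and each line rises by less than $1$ on $(0,1)$. $\square$

**Theorem 7.2 (Tight Path Complexity)** *Let $\boldsymbol\beta=\mathbf e$ or $\boldsymbol\beta=\mathbf d$. With ties broken consistently, the maximum number of pieces over weighted graphs with at most $N$ vertices is $\Theta(N^3\mathfrak a(N))$. The lower bound is attained by complete graphs with edge weights within a factor of five of one another.*

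**Proof:** The upper bound is Theorem 3.1. For the lower bound, let $N$ be large and apply Lemma 7.1 with $k=\lfloor\log_2\log_2\log_2\log_2N\rfloor$. Then $\mathfrak a(k)\ge\mathfrak a(N)-O(1)$, and $H:=B^B=N^{o(1)}$. Let $n$ be the largest multiple of $H$ with $32n\le N$, so that $n=\Theta(N)$ and $n\ge H^2$. Put $p=n$ and $m=16n$. Then $h=6n-1$ in (4).

*Packing copies of the slopes.* For $j\in[n]$, consider the $B$ lowest digits of $j-1$ in base $B$. Suppose at least one of them belongs to $\{\tau_1,\dots,\tau_k\}$. Take the lowest such digit and let it range over this set, keeping all other digits fixed. This divides the indices under consideration into disjoint groups of the form
$$\{j_0+\Delta\tau_v:v\in[k]\},$$
where $j_0\in[n]$, $\Delta\ge1$ is a power of $B$, and $\Delta\tau_v<H$. The fraction of indices left ungrouped is $(1-k/B)^B\le1/2$. Hence the number $F$ of groups is at least $n/(2k)$.

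For $j=j_0+\Delta\tau_v$ and $\rho\in[n]$, expanding (4) gives
$$\kappa_{\rho,j}=\kappa_{\rho,j_0}+\gamma\Delta\tau_v-16(\Delta\tau_v)^2,\qquad\gamma=8h+16\rho-32j_0>16n.\tag{7}$$

*The combined schedule.* Number the groups $\nu=0,\dots,F-1$. Give group $\nu$ a copy of the schedule of Lemma 7.1, mapped by $\xi'\mapsto\xi=(\nu+\xi')/F$, with $j=j_0+\Delta\tau_v$ in the role of $v$. Different groups occupy disjoint parts of $(0,1)$. Give each ungrouped index an interval containing no test point, and intercept $0$. For grouped indices, set
$$G_{\rho,j}=\frac{\nu\kappa_{\rho,j}+\gamma\Delta g_v}{F}.$$
By (7),
$$F\big(G_{\rho,j}-\kappa_{\rho,j}\xi\big)=\gamma\Delta(g_v-\tau_v\xi')+16(\Delta\tau_v)^2\xi'-\kappa_{\rho,j_0}\xi'.$$
At a test point, the first term favors the intended winner by at least $\gamma\Delta>16H^2$. The second term lies in $[0,16H^2)$, and the third is common to the group. The combined schedule is therefore realized for every $\rho$.

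*Counting.* Apply Lemma 6.2 and then Lemma 4.1(a) to obtain a graph with $2m=32n\le N$ vertices. The sets selected in Lemma 6.2 have fewer than $6n<m/2$ elements. Within one repetition, different winners give sets of different sizes, and hence different partitions. The output changes at least
$$n^2F(\Lambda-1)\ge\frac{n^3(\Lambda-1)}{2k}=\Omega\big(N^3\mathfrak a(N)\big)$$
times. $\square$

## 8 Conclusions

We determined how far the size ratio monotonicity of [5] extends to the spectral algorithm on weighted graphs. With consistent tie-breaking, monotonicity holds between $O(N^3)$ critical values. For unit and degree weights this order is optimal, even if one counts only falls from above $1-\varepsilon$ to below a fixed $\varepsilon$. For both weightings, the spectral path has $\Theta(N^3\mathfrak a(N))$ pieces in the worst case, whereas the exact path with unit weights has at most $\lfloor N/2\rfloor+1$.

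The cubic examples are dense and use finely tuned edge weights, so they do not contradict the empirical observations in [5]. Corollary 5.2 shows that unweighted graphs can have arbitrarily many descents, but the growth rate for unweighted or sparse graphs remains open. The proof of Theorem 3.1 also suggests a remedy: if the candidates found at several values of $\alpha$ are pooled, then minimizing SRcut over that fixed pool is again monotone in $\alpha$.

## References

[1] M.-F. Balcan, V. Nagarajan, E. Vitercik, and C. White, "Learning-Theoretic Foundations of Algorithm Configuration for Combinatorial Partitioning Problems," *Proc. Conf. on Learning Theory*, 2017.

[2] S. Basu and M.-F. Roy, "Bounding the Radii of Balls Meeting Every Connected Component of Semi-Algebraic Sets," *Journal of Symbolic Computation*, 45:1270-1279, 2010.

[3] E. Boros and P. L. Hammer, "Pseudo-Boolean Optimization," *Discrete Applied Mathematics*, 123:155-225, 2002.

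[4] M. Bressan and E. Peserico, "Choose the Damping, Choose the Ranking?" *Journal of Discrete Algorithms*, 8:199-213, 2010.

[5] Y. Chen, Y. Zhang, and X. Ji, "Size Regularized Cut for Data Clustering," *Advances in Neural Information Processing Systems 18*, pp. 211-218, 2005.

[6] J. Gan, D. F. Gleich, N. Veldt, A. Wirth, and X. Zhang, "Graph Clustering in All Parameter Regimes," arXiv:1910.06435, 2019.

[7] B. Gärtner, M. Jaggi, and C. Maria, "An Exponential Lower Bound on the Complexity of Regularization Paths," *Journal of Computational Geometry*, 3:168-195, 2012.

[8] G. H. Golub, "Some Modified Matrix Eigenvalue Problems," *SIAM Review*, 15:318-334, 1973.

[9] S. Guattery and G. L. Miller, "On the Quality of Spectral Separators," *SIAM Journal on Matrix Analysis and Applications*, 19:701-719, 1998.

[10] K. Gunluk and T. Oliveira, "Polynomial Lower Bounds on Eigenvector Sweeps for Sparsest Cut," arXiv:2612.36995, 2026.

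[11] S. Hart and M. Sharir, "Nonlinearity of Davenport-Schinzel Sequences and of Generalized Path Compression Schemes," *Combinatorica*, 6:151-177, 1986.

[12] J. Mairal and B. Yu, "Complexity Analysis of the Lasso Regularization Path," *Proc. Int'l Conf. on Machine Learning*, 2012.

[13] M. E. J. Newman, "Finding Community Structure in Networks Using the Eigenvectors of Matrices," *Physical Review E*, 74:036104, 2006.

[14] J. Reichardt and S. Bornholdt, "Statistical Mechanics of Community Detection," *Physical Review E*, 74:016110, 2006.

[15] A. Wiernik and M. Sharir, "Planar Realizations of Nonlinear Davenport-Schinzel Sequences by Segments," *Discrete & Computational Geometry*, 3:15-47, 1988.
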